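# Cut Pools and Hard Knapsack Problems with Perturbed Profits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hunsaker and Tovey showed that Chvátal's random knapsack instances need exponentially many branch-and-bound nodes even after all simple lifted cover inequalities are added. We ask whether any other family of comparable size could do better. We keep Chvátal's constraint, perturb the profits by an exponentially small random fraction, and allow any pool of $M^{n/2}$ valid inequalities that depends on the constraint but not on the perturbation. For $2\le M\le cn/\ln^3 n$, with probability going to 1, every tree that branches on variables has $\exp(\Omega(n/(M\ln^2M)))$ nodes, while a suitable pool gives trees with $n^{O(1)}\exp(O(n/M))$ nodes. In this model, therefore, every pool of $2^{O(n)}$ cuts leaves $2^{\Omega(n)}$ nodes, and $n^{n/2+o(n)}$ cuts are necessary and sufficient for polynomial trees.

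---

Knapsack problems supply some of the simplest examples on which branch-and-bound fails. Jeroslow [13] gave explicit ones, and Chvátal [5] showed that a random instance whose profits equal its weights needs exponentially many nodes. Gu, Nemhauser, and Savelsbergh [11] found explicit instances that remain hard when simple lifted cover inequalities are added. Hunsaker and Tovey [12] proved the same for Chvátal's random instances. Later lower bounds, on other instances, allow memoization [14] or general disjunctions and split cuts [10].

The results about cuts depend on how the cuts are formed. Hunsaker and Tovey, for example, rely on the lifted coefficients being at most 2. This leaves open whether a better designed family would succeed. Simple lifted covers share two features with many families of knapsack cuts: they are determined by the constraint, and there are only exponentially many of them. We ask what follows from these two features alone. How many valid inequalities, of any form, must be available before the tree becomes small?

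For Chvátal's objective the question is degenerate, because the single inequality "objective $\le$ optimal value" is valid and ends the search. We therefore perturb the profits slightly and hide the perturbation from whoever chooses the inequalities. For branching on variables, we prove nearly matching bounds on the tree size in terms of the number of inequalities.

The closest results that ignore the form of the inequalities concern linear descriptions. Bárány and Pór [2] showed that random 0/1 polytopes can have superexponentially many facets. Their bound was improved in [9, 8], and Castillo and Ferroni [4] constructed 0/1 polytopes with almost $n!$ facets. Pelleriti and Pokutta [15] constructed knapsack polytopes with extension complexity $2^{\Omega(n)}$. These results do not account for branching. We know of no earlier bound on tree size that holds for every family of cuts of a given exponential or superexponential size.

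Our geometric picture comes from [7, 2]: the polytope follows a curved entropy surface, and one inequality removes only a small cap. Those papers sample vertices independently, whereas here $n$ random numbers determine all the vertices. We use a Fourier second moment estimate, as in [3], and a low-degree truncation reminiscent of pseudo-calibration [1]. Rothvoß and Sanità [16] showed that an inequality separating a point near a semi-random knapsack polytope must approximate the weights, and Lemma 13 is a finer statement of that kind. Our upper bound charges nodes to nearly optimal points, in the spirit of [6].

## 1 Statement of the results

Let $B=\lfloor 10^{n/2}\rfloor$ and $D=\lfloor 5^{n/2}\rfloor$. We study the instances

$$\begin{array}{rl}\max & \sum_{j=1}^n (a_j+d_j)x_j\\ \text{s.t.} & \sum_{j=1}^n a_jx_j\le \left\lfloor \tfrac12\sum_{j=1}^n a_j\right\rfloor,\qquad x\in\{0,1\}^n,\end{array}\tag{1}$$

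where $a_j$ is uniform on $\{1,\dots,B\}$, $d_j$ is uniform on $\{-D+1,\dots,D\}$, and all are independent. Replacing $d$ by $0$ gives Chvátal's instances.

A *branch-and-bound algorithm* branches on one unfixed variable at a time, chosen arbitrarily. It fathoms a node whose LP is infeasible, has an integral optimum, or has value less than the incumbent value plus 1. Our lower bound also allows Chvátal's *dominance* rule. This discards a node when another node fixes the same variables with no more weight and no less profit.

**Theorem 1 (Hunsaker and Tovey [12])** *Let $d=0$ and add all simple lifted cover inequalities. With probability going to 1, every branch-and-bound algorithm creates at least $2^{n/30}$ nodes.*

We replace the lifted covers by an arbitrary family.

**Definition 2** *A* pool of size $N$ *is a rule that assigns to each weight vector $a$ at most $N$ linear inequalities in $x$, each satisfied by every feasible solution of (1). The rule does not see $d$. An algorithm* uses *the pool if all these inequalities are present at every node.*

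Neither the coefficients nor the time needed to compute them is restricted. By [12, Lemma 10], with probability going to 1 there are at most $n3^n$ simple lifted cover inequalities. Weismantel's weight inequalities [17], whose coefficients can be as large as the weights, number at most $2^n$.

Locally valid cuts also fit the definition. Suppose $g\cdot x\le g_0$ is valid when the variables in $F_0$ are fixed to 0 and those in $F_1$ to 1. For large enough $A$, the inequality

$$g\cdot x\le g_0+A\Big(\sum_{j\in F_0}x_j+\sum_{j\in F_1}(1-x_j)\Big)\tag{2}$$

is globally valid and is unchanged at that node. So allowing $N$ local cuts at each possible node amounts to a pool of size $3^nN$.

Our main result is the following.

**Theorem 3** *There is a constant $c>0$ with the following property. Let $2\le M=M(n)\le cn/\ln^3n$, and fix any pool of size $M^{n/2}$. With probability going to 1, every branch-and-bound algorithm that uses the pool on (1), with or without dominance, creates at least*

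$$\exp\Big(\frac{cn}{M\ln^2M}\Big)$$

*nodes.*

Only the factor $\ln^2M$ separates this exponent from the one that can be achieved.

**Theorem 4** *There is a constant $C$ such that for every $M=M(n)\ge2$ some pool of size $M^{n/2}$ has the following property. With probability going to 1, best-bound search using the pool solves (1) with at most $n^Ce^{Cn/M}$ nodes, however the branching variables are chosen.*

**Corollary 5** *For the instances (1), each of the following holds with probability going to 1.*

*(a) Any given pool of size $2^{O(n)}$ leaves $2^{\Omega(n)}$ nodes in every tree.*

*(b) For fixed $0\le\tau<1$, some pool of size $(Cn^{1-\tau})^{n/2}$ gives trees with $n^{O(1)}\exp(n^\tau)$ nodes, and any given pool of size $(n^{1-\tau}/\ln^4n)^{n/2}$ fails to. In particular, the threshold for polynomial trees is $n^{n/2+o(n)}$ cuts.*

*(c) Every linear description in $x$ of the convex hull of the feasible solutions has more than $(cn/\ln^3n)^{n/2}$ inequalities.*

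**Proof:** Parts (a) and (b) are special cases of the two theorems. For (c), let the pool be a description of the stated size whenever one exists, and empty otherwise. When one exists the root is fathomed, which by Theorem 3 has probability going to 0. ■

Theorem 3 does not contain Theorem 1, since the objectives differ. As noted above, no bound based only on the number of cuts can hold for $d=0$.

Section 2 lists four properties of an instance, and Section 3 shows that they hold with probability going to 1. Sections 4 and 5 prove Theorems 3 and 4.

## 2 Four properties of the perturbed instances

From now on $n$ is large. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and numbered constants stay fixed.

Write $a_j=\lceil B\alpha_j\rceil$ and $d_j=\lceil D\delta_j\rceil$, with $\alpha_j$ uniform on $(0,1]$ and $\delta_j$ uniform on $(-1,1]$, all independent. Put $v_j=(\alpha_j,\delta_j)$ and $\varepsilon=D/B\sim2^{-n/2}$.

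We use the coordinates $z=2x-\mathbf 1$. Let $S\subseteq\{-1,1\}^n$ be the feasible set. The objective is an increasing affine function of $f(z)=(a+d)\cdot z/D$, and one unit of $f$ equals $D/2$ units of profit. Let $f^*=\max_Sf$. The constraint reads $a\cdot z\le0$ or $a\cdot z\le-1$, according to the parity of $\sum a_j$. Rounding changes $a\cdot z$ and $d\cdot z$ by at most $n$, so for all $z\in[-1,1]^n$,

$$\alpha\cdot z\le-\varepsilon\ \Longrightarrow\ z\text{ satisfies the constraint}\ \Longrightarrow\ \alpha\cdot z\le\varepsilon,\tag{3}$$

$$|f(z)-\alpha\cdot z/\varepsilon-\delta\cdot z|\le1.\tag{4}$$

For $y\in[-1,1]^n$, let $\mu_y(z)=\prod_j(1+y_jz_j)/2$ be the product measure on $\{-1,1\}^n$ with mean $y$, and let $E_y$ denote its expectation.

Fix a parameter $\Delta$ with $20\ln n\le\Delta\le n/10$. Put $m_j=\tanh(\beta\delta_j)$, where $\beta>0$ is chosen so that $\mu_m$ has entropy $H=\ln(1/\varepsilon)+\Delta$. As $\beta$ grows, the entropy decreases continuously from $n\ln2$ to $0$. Hence $\beta$ exists almost surely, and it depends only on the $|\delta_j|$. Since $\mu_m(z)$ is proportional to $e^{\beta\delta\cdot z}$,

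$$\mu_m(z)=e^{\beta\delta\cdot(z-m)-H}=\varepsilon e^{-\Delta}e^{\beta\delta\cdot(z-m)}.\tag{5}$$

Call $z\in\{-1,1\}^n$ *good* if $-2\varepsilon\le\alpha\cdot z\le-\varepsilon$ and $|\delta\cdot(z-m)|\le1$. Good points are feasible by (3). To detect them, let

$$w(s)=\max(0,1-|s|),\qquad \psi(s)=\frac2\varepsilon\,w\Big(\frac{2s}\varepsilon+3\Big).$$

These are probability densities on $[-1,1]$ and $[-2\varepsilon,-\varepsilon]$. With the convention $\hat w(\xi)=\int w(s)e^{-i\xi s}ds$, we have $0\le\hat w(\xi)\le\min(1,4/\xi^2)$, $|\hat\psi|\le1$ and $\int|\hat\psi|=4\pi/\varepsilon$. The low-frequency part of $\psi$ is

$$K(s)=\frac1{2\pi}\int_{-n}^n\hat\psi(\xi)e^{i\xi s}\,d\xi.$$

Define

$$W(z)=\psi(\alpha\cdot z)\,w(\delta\cdot(z-m)),\qquad G(z)=K(\alpha\cdot z)\,w(\delta\cdot(z-m)).$$

The weight $W$ is nonnegative and vanishes outside the good points. Its smoothed version $G$ is real and satisfies $|G|\le n$.

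Finally, fix an integer $L\ge0$ such that at most $e^{\Delta/4}$ sets $I\subseteq\{1,\dots,n\}$ have $|I|\le L$. Write $z^I=\prod_{j\in I}z_j$. The properties are as follows, with positive absolute constants $\beta_0,\beta_1,c_0$.

1. $\beta_0\le\beta\le\beta_1$ and $|\alpha\cdot m|\le\sqrt{n\ln\ln n}$.
2. For each $\xi\in\mathbb R^2$ with $|\xi|\le n^5$, at least $n/2$ indices $j$ satisfy $|\sin(\xi\cdot v_j)|\ge c_0\min(1,|\xi|)$.
3. $\sum_{z\in S}e^{\beta f(z)}\le e^{\beta\delta\cdot m+2\Delta}$.
4. $|E_m[(W-G)z^I]|\le e^{-\Delta/4}$ whenever $|I|\le L$.

## 3 The properties hold with probability going to 1

**Lemma 6** *Properties 1 and 2 hold with probability going to 1.*

**Proof:** For fixed $\beta$, the entropy of $\mu_m$ is a sum of $n$ bounded i.i.d. terms. Choose $\beta_0$ so that their mean exceeds $0.5$, and $\beta_1$ so that it is below $0.3$. The target entropy lies between $0.34n$ and $0.45n$, so the law of large numbers gives $\beta_0\le\beta\le\beta_1$. Given $\alpha$ and the $|\delta_j|$, the sum $\alpha\cdot m$ has independent random signs and variance at most $n$. Chebyshev's inequality completes Property 1.

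For fixed $\xi\ne0$, the variable $\xi\cdot v_j$ has density at most $\sqrt2/|\xi|$ and lies in $[-2|\xi|,2|\xi|]$. The part of this interval where $|\sin s|<t$ has length at most $Ct(1+|\xi|)$. So for small $c_0$,

$$\Pr\big[\,|\sin(\xi\cdot v_j)|<4c_0\min(1,|\xi|)\,\big]\le1/4.$$

By Hoeffding's inequality, Property 2 holds at $\xi$ with constant $4c_0$, except with probability $e^{-n/8}$. A union bound over an $n^{-2}$-net of the annulus $1/n\le|\xi|\le n^5$ gives the property on the whole annulus with constant $2c_0$. For $|\xi|<1/n$, scale down from the circle $|\xi|=1/n$ and use $|s|/2\le|\sin s|\le|s|$ for $|s|\le1$. ■

In the next two proofs we condition on a vector $\delta$ for which $\beta_0\le\beta\le\beta_1$. This fixes $m$ and leaves $\alpha$ uniform.

**Lemma 7** *Property 3 holds with probability going to 1.*

**Proof:** For fixed $z\in\{-1,1\}^n$, the variable $\alpha\cdot z$ has density at most 1. By (3), (4) and (5), the sum in Property 3 has expectation at most

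$$\sum_z e^{\beta+\beta\delta\cdot z}\int_{-\infty}^{\varepsilon}e^{\beta s/\varepsilon}ds\le C\varepsilon\sum_ze^{\beta\delta\cdot z}=Ce^{\beta\delta\cdot m+\Delta}.$$

Apply Markov's inequality. ■

**Lemma 8** *Property 4 holds with probability going to 1.*

**Proof:** Let $R=\psi-K$ and $\chi(s)=\min(1,2/|s|)$, so that $|Ee^{is\alpha_j}|\le\chi(s)$. If $z$ and $z'$ differ in $q$ coordinates, Fourier inversion gives

$$|E_\alpha[R(\alpha\cdot z)R(\alpha\cdot z')]|\le\iint_{|\xi|,|\xi'|>n}|\hat\psi(\xi)|\,\chi(\xi+\xi')^{n-q}\chi(\xi-\xi')^q\,d\xi\,d\xi'.$$

One of the exponents $q$ and $n-q$ is at least 2. Set aside two of the corresponding factors, whose product has integral 8 over $\xi'$. At each point of the domain one of $|\xi+\xi'|$ and $|\xi-\xi'|$ exceeds $2n$. The remaining factors of $\chi$ therefore have product at most $n^2(n^{-q}+n^{q-n})$. Since $\sum_q\binom nq(n^{-q}+n^{q-n})\le2e$, we obtain for every $z$

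$$\sum_{z'}|E_\alpha[R(\alpha\cdot z)R(\alpha\cdot z')]|\le Cn^2/\varepsilon.$$

Now $E_m[(W-G)z^I]=\sum_zb(z)R(\alpha\cdot z)$, where $b(z)=\mu_m(z)w(\delta\cdot(z-m))z^I$. We have $\sum_z|b(z)|\le1$, and (5) gives $|b(z)|\le C\varepsilon e^{-\Delta}$. So this sum has second moment at most $Cn^2e^{-\Delta}$. It exceeds $e^{-\Delta/4}$ in absolute value with probability at most $Cn^2e^{-\Delta/2}$. Summing over $I$ bounds the failure probability by $Cn^2e^{-\Delta/4}\le Cn^{-3}$. ■

## 4 Small pools leave large trees

Assume Properties 1–4. Section 4.1 evaluates expectations of $G$. Section 4.2 shows that convex combinations of good points come close to many points near $m$. Section 4.3 deduces that a useful cut must nearly reveal $\delta$, and Section 4.4 shows that a small pool is unlikely to contain such a cut.

Throughout, $F$ is a set of at most $n/5$ indices and $J$ is its complement.

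### 4.1 The smoothed weight behaves like a Gaussian density

**Lemma 9** *We have $\sum_{j\in J}v_jv_j^T\succeq cn\,\mathrm{Id}$. For each $b\in\mathbb R^2$ there is a vector $u$ supported on $J$ with $(\alpha\cdot u,\delta\cdot u)=b$ and $\|u\|_\infty\le C|b|/n$.*

**Proof:** The first claim follows from Property 2 with $|\xi|=1$, since $J$ contains at least $n/4$ of the indices it provides. For the second, take $u_j=v_j^T(\sum_{l\in J}v_lv_l^T)^{-1}b$ for $j\in J$. ■

**Lemma 10** *Suppose $y_j=\pm1$ on $F$ and $|y_j|\le(1+\tanh\beta_1)/2$ on $J$. Let $b=(\alpha\cdot y,\ \delta\cdot(y-m))$ and $\Sigma=\sum_{j\in J}(1-y_j^2)v_jv_j^T$. Then $cn\,\mathrm{Id}\preceq\Sigma\preceq2n\,\mathrm{Id}$, and*

$$E_yG=\frac{\exp(-b^T\Sigma^{-1}b/2)}{2\pi\sqrt{\det\Sigma}}+O(n^{-6/5}),\qquad |E_y[(z_j-y_j)G]|\le Cn^{-3/2}\ \text{ for all } j.$$

**Proof:** The bounds on $\Sigma$ follow from Lemma 9 and $|v_j|^2\le2$. Let $\phi_j(\xi)=E_y\exp(i(\xi\cdot v_j)(z_j-y_j))$. By Fourier inversion,

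$$E_yG=\frac1{4\pi^2}\int_{|\xi_1|\le n}\hat\psi(\xi_1)\hat w(\xi_2)\,e^{i\xi\cdot b}\prod_{j\in J}\phi_j(\xi)\,d\xi.$$

We have $|\phi_j|^2=1-(1-y_j^2)\sin^2(\xi\cdot v_j)$. By Property 2, for $|\xi|\le n^5$ the product has modulus at most $\exp(-cn\min(1,|\xi|^2))$, even if one factor is omitted. The region $n^{-2/5}\le|\xi|\le n^5$ thus contributes $O(n^{-4})$. So does the region $|\xi|>n^5$, by the decay of $\hat w$.

For $|\xi|\le n^{-2/5}$, Taylor expansion gives $\ln\phi_j=-\frac12(1-y_j^2)(\xi\cdot v_j)^2+O(|\xi|^3)$. The integrand is therefore

$$(1+O(n^{-1/5}))\exp(i\xi\cdot b-\xi^T\Sigma\xi/2).$$

Since $\int\exp(-\xi^T\Sigma\xi/2)\,d\xi=O(1/n)$, Gaussian integration gives the first estimate.

The second estimate is trivial for $j\in F$. For $j\in J$, replace $\phi_j$ by $E_y[(z_j-y_j)\exp(i(\xi\cdot v_j)(z_j-y_j))]$. Because $z_j-y_j$ has mean zero, this has modulus at most $2\min(1,|\xi|)$. The integral is then at most $C\int|\xi|e^{-cn|\xi|^2}d\xi+O(n^{-4})=O(n^{-3/2})$. ■

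### 4.2 Good points surround $m$

Let $k$ be an integer with $3\ln n\le k\le c_1n$, where $c_1$ is a small constant, and put $\rho=\sqrt{k/n}$. Call $y\in[-1,1]^n$ *close* if $y_j=\pm1$ on a set $F$ with $|F|\le k$, and $|y_j-m_j|\le2\rho$ on $J$. For small $c_1$, Lemma 10 applies to every close $y$.

For a polynomial $P$ on $\{-1,1\}^n$, let $\|P\|$ be the sum of the absolute values of its coefficients in the basis $z^I$. Since $z_j^2=1$, this norm is submultiplicative.

**Lemma 11** *There is an absolute integer constant $C_1$ such that, with $\ell=C_1k$, the following holds for every close $y$. Some polynomial $P$ of degree at most $\ell$ vanishes unless $z_F=y_F$ and satisfies*

$$E_m|P^2-\mu_y/\mu_m|\le2e^{-k},\qquad\|P\|\le(Cn/k)^{\ell}.$$

**Proof:** We have $\mu_y/\mu_m=Q^2$, where $Q=\prod_jQ_j$ and $Q_j=\sqrt{(1+y_jz_j)/(1+m_jz_j)}$. Let $\tilde z_j=(z_j-m_j)/\sqrt{1-m_j^2}$. The products $\tilde z^I$ are orthonormal under $\mu_m$. Write $Q_j=s_j+t_j\tilde z_j$, so that $s_j^2+t_j^2=E_mQ_j^2=1$. For $j\in J$,

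$$t_j^2\le E_m(Q_j-1)^2\le E_m(Q_j^2-1)^2=\frac{(y_j-m_j)^2}{1-m_j^2}\le C\rho^2.$$

Expand $\prod_{j\in J}Q_j$ in the $\tilde z^I$. The terms of degree greater than $\ell-k$ have total squared coefficient at most

$$e^{-(\ell-k)}\prod_{j\in J}(s_j^2+e\,t_j^2)\le e^{-\ell+Ck}\le e^{-2k}$$

if $C_1$ is large. Delete these terms and multiply by $\prod_{j\in F}Q_j$ to obtain $P$. It has degree at most $\ell$, and it vanishes unless $z_F=y_F$.

We have $E_m(P-Q)^2\le e^{-2k}$ and $E_mP^2\le E_mQ^2=1$, so the Cauchy–Schwarz inequality gives the first bound. In the basis $\tilde z^I$, the polynomial $P$ has at most $(en/\ell)^\ell$ coefficients, each of modulus at most 1. Since $\|\tilde z^I\|\le C^{|I|}$, the second bound follows. ■

We now fix the parameters of Section 2:

$$L=2\ell+1,\qquad\Delta=C_2k\ln(n/k)=C_2\,n\rho^2\ln(1/\rho^2).$$

Choose $C_2$ so large that $\Delta\ge20\ln n$, that at most $e^{\Delta/4}$ sets have size at most $L$, and that $2\|P\|^2\le e^{\Delta/8}$ in Lemma 11. Then take $c_1$ small enough that $L\le n$ and $\Delta\le n/10$. This is not circular, because no constant so far depends on $\Delta$. By decreasing $c_1$ we can also make $\Delta/n$ an arbitrarily small multiple of $\rho$.

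**Lemma 12** *Let $y$ be close, with $\alpha\cdot y=0$ and $\delta\cdot y=\delta\cdot m$. Then some convex combination $\bar z$ of good points satisfies $\bar z_F=y_F$ and $\|\bar z-y\|_\infty\le\rho/4$.*

**Proof:** Take $P$ from Lemma 11, and let $T$ be $1$ or $z_j-y_j$. The polynomial $P^2T$ has degree at most $L$ and norm at most $e^{\Delta/8}$. Property 4, followed by Lemma 11 and $|G|\le n$, gives

$$E_m[P^2TW]=E_m[P^2TG]+O(e^{-\Delta/8})=E_y[TG]+O(n^{-2}).$$

Lemma 10 applies with $b=0$. It yields

$$E_m[P^2W]\ge c/n,\qquad|E_m[(z_j-y_j)P^2W]|\le Cn^{-3/2}.$$

The weights $\mu_m(z)P(z)^2W(z)$ are nonnegative, and they are supported on good points with $z_F=y_F$. Their barycenter $\bar z$ satisfies $\|\bar z-y\|_\infty\le C/\sqrt n$. This is at most $\rho/4$ because $k\ge3\ln n$. ■

### 4.3 A useful cut nearly reveals the perturbation

Consider a node that fixes a set $F$ of at most $k$ variables. We construct a fractional point of the node that beats every integer solution.

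Start from $m$ and overwrite the coordinates in $F$ with their fixed values. By Property 1, the resulting vector $y$ has

$$|(\alpha\cdot y,\ \delta\cdot(y-m))|\le\sqrt{n\ln\ln n}+4k.$$

Correcting it on $J$ by Lemma 9 gives a vector $y^0$ with

$$\alpha\cdot y^0=0,\qquad\delta\cdot y^0=\delta\cdot m,\qquad|y_j^0-m_j|\le\rho\ \ (j\in J).$$

The last bound uses $3\ln n\le k\le c_1n$. Apply Lemma 9 again to obtain $u$ supported on $J$ with

$$\alpha\cdot u=-3\varepsilon,\qquad\delta\cdot u=3\Delta/\beta_0,\qquad\|u\|_\infty\le C\Delta/n\le\rho/4.$$

Let $z^*=y^0+u$. This point lies in $[-1,1]^n$, agrees with the fixed variables, and satisfies the knapsack constraint by (3). Property 3 gives $f^*\le\delta\cdot m+2\Delta/\beta_0$, so by (4),

$$f(z^*)\ge\delta\cdot m+3\Delta/\beta_0-4\ge f^*+1.\tag{6}$$

The node can therefore be fathomed only if some cut removes $z^*$.

**Lemma 13** *Let $g\cdot z\le g_0$ be valid for $S$, with $g\ge0$, and suppose that $z^*$ violates it. Then $\delta_J$ is within 1-norm distance $\zeta n$ of the span of $\alpha_J$ and $g_J$, where $\zeta=C_3\rho\ln(1/\rho^2)$.*

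**Proof:** Write $g_J=\lambda\alpha_J+\kappa\delta_J+h$ with $\|h\|_1$ as small as possible. By LP duality there is $\sigma\in[-1,1]^J$, orthogonal to $\alpha_J$ and $\delta_J$, with $\sigma\cdot h=\|h\|_1$. Extend $\sigma$ and $h$ by zeros on $F$.

Apply Lemma 12 to $y=y^0+\rho\sigma$. The resulting point $\bar z$ satisfies the inequality, and $p=\bar z-z^*$ is supported on $J$. Hence

$$0>g\cdot p=\lambda\,\alpha\cdot p+\kappa\,\delta\cdot p+h\cdot p.\tag{7}$$

Since $\bar z$ is an average of good points, $\varepsilon\le\alpha\cdot p\le2\varepsilon$ and $|\delta\cdot p|\le C\Delta$. Since $p=\rho\sigma+(\bar z-y)-u$, we have $h\cdot p\ge\rho\|h\|_1/2$.

It remains to bound $\lambda$ from below. Summing the coordinates of $g_J\ge0$ gives $\lambda\sum_{j\in J}\alpha_j\ge-n|\kappa|-\|h\|_1$. By Lemma 9, $\sum_{j\in J}\alpha_j\ge\sum_{j\in J}\alpha_j^2\ge cn$. Thus $\lambda\ge-C(|\kappa|+\|h\|_1)$, and (7) becomes

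$$(\rho/2-C\varepsilon)\|h\|_1<C\Delta|\kappa|.$$

As $\varepsilon=o(\rho)$, it follows that $\kappa\ne0$ and $\|h/\kappa\|_1\le C\Delta/\rho$. The identity $\delta_J=(g_J-\lambda\alpha_J-h)/\kappa$ and the definition of $\Delta$ finish the proof. ■

### 4.4 A small pool is unlikely to contain a useful cut

**Proof of Theorem 3:** The feasible set is closed under changing an $x_j$ from 1 to 0. So replacing the negative coefficients of a valid inequality in $x$ by zeros keeps it valid, and can only strengthen it on $x\ge0$. We may therefore assume that all pool inequalities have nonnegative coefficients.

Set

$$k=\Big\lfloor\frac{c_2n}{M\ln^2M}\Big\rfloor,$$

where $c_2\le c_1/2$ is a small constant, and take $c=c_2/4$ in the theorem. The range of $M$ ensures $3\ln n\le k\le c_1n$. Also $\ln(n/k)\le C\ln M\ln(1/c_2)$, so $\zeta\le C\sqrt{c_2}\ln(1/c_2)/\sqrt M$. Choose $c_2$ so small that

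$$8\zeta\le\frac1{100\sqrt M}\qquad\text{and}\qquad M^k\le2^n.$$

Condition on $\alpha$. This fixes the pool and leaves $\delta$ uniform. Fix a pool inequality $g$ and a set $J$ of size $n'\ge n-k$, and let $V$ be the span of $\alpha_J$ and $g_J$.

If $\delta_J$ is within 1-norm distance $\zeta n$ of $V$, then its nearest point in $V$ has 1-norm at most $2n$. Since $\dim V\le2$, that part of $V$ is covered by $25/\zeta^2$ balls of radius $\zeta n$. So $\delta_J$ lies in one of $25/\zeta^2$ fixed balls of radius $2\zeta n$. Each of these has probability at most $(2\zeta n)^{n'}/n'!\le(8\zeta)^{n'}$.

Summing over $g$ and $J$, the probability that the conclusion of Lemma 13 holds for any such pair is at most

$$1600\cdot2^nM^{n/2}(8\zeta)^{n-k-2}\le1600\cdot2^nM^{(k+2)/2}\,100^{-n/2}\le1600\,(2/5)^n.$$

By Lemmas 6–8, Properties 1–4 also hold with probability going to 1. Then at every node with at most $k$ fixed variables, $z^*$ satisfies the entire pool. By (6), its profit exceeds the optimum by at least $D/2$, so none of these nodes is fathomed.

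Suppose that one of these nodes dominates another. The difference $t\in\{0,\pm1\}^n$ of their fixed values is nonzero, has at most $k$ nonzero entries, and satisfies $a\cdot t\le0\le(a+d)\cdot t$. Hence $|a\cdot t|\le kD$. Each $t$ has this property with probability at most $3k\varepsilon$, and there are at most $e^{\Delta/2}\le e^{n/20}$ choices of $t$. So with probability going to 1, dominance removes none of these nodes either.

Every tree therefore contains a complete binary tree of depth $k$, and $2^k\ge\exp(cn/(M\ln^2M))$. ■

In short, a useful cut must predict the coordinates of $\delta$ to within about $\sqrt{k/n}$ on average, up to a logarithmic factor. It takes about $(n/k)^{n/2}$ guesses to do so.

## 5 Rounded objectives form a nearly optimal pool

The last remark suggests a pool: guess the perturbation on a grid and include the best valid inequality for each guess.

**Proof of Theorem 4:** If $M<81$, the empty pool suffices, since no tree has more than $2^{n+1}$ nodes. Otherwise let $q=\lfloor\sqrt M/9\rfloor$ and $\Gamma=\{-1,-1+1/q,\dots,1\}^n$. For each $\gamma\in\Gamma$ and each face $U$ of the cube that meets $S$, take the inequality

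$$(a/D+\gamma)\cdot z\le\max_{z'\in S\cap U}(a/D+\gamma)\cdot z'\tag{8}$$

and make it globally valid as in (2). This pool depends only on $a$. Its size is at most $3^n(2q+1)^n\le M^{n/2}$.

Use Section 2 with $\Delta=20\ln n$ and $L=0$, and assume Properties 1–4. Lemma 10 with $y=m$, together with Property 1, gives $E_mG\ge n^{-1}(\ln n)^{-C}$. Property 4 then gives $E_mW>0$, so a good point exists. By (4), $f^*\ge\delta\cdot m-4$. Write $Z(U)=\sum_{z\in S\cap U}e^{\beta f(z)}$. Property 3 now implies

$$Z([-1,1]^n)\le Cn^{40}e^{\beta f^*}.\tag{9}$$

Consider a node with face $U$ and a feasible LP point $z^\circ$. The face meets $S$, because all its free variables $x_j$ can be set to 0. Round the coordinates of $d/D$ independently to neighboring grid values, obtaining a random $\gamma\in\Gamma$ with mean $d/D$. Each coordinate of $\gamma$ varies over an interval of length $1/q$. By (8), Jensen's inequality and Hoeffding's lemma,

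$$\begin{aligned}f(z^\circ)&=E_\gamma[(a/D+\gamma)\cdot z^\circ]\\&\le E_\gamma\max_{z\in S\cap U}\big(f(z)+(\gamma-d/D)\cdot z\big)\\&\le\frac1\beta\ln\sum_{z\in S\cap U}e^{\beta f(z)}E_\gamma e^{\beta(\gamma-d/D)\cdot z}\\&\le\frac1\beta\ln Z(U)+\frac{\beta n}{8q^2}.\end{aligned}$$

Best-bound search branches only on nodes whose LP value is at least $f^*$. Each such node therefore has

$$Z(U)\ge\exp\big(\beta f^*-\beta_1^2n/(8q^2)\big).$$

Nodes of equal depth have disjoint faces. By (9), at most $Cn^{40}\exp(\beta_1^2n/(8q^2))$ nodes are branched on at each depth. There are $n$ depths and $q\ge\sqrt M/18$, which proves the theorem. ■

## 6 Conclusions

Once the profits of Chvátal's instances are slightly perturbed, the number of simple lifted covers is enough to explain their failure. Every family of $2^{O(n)}$ valid inequalities determined by the constraint leaves an exponential tree under branching on variables. Polynomial trees first become possible with $n^{n/2+o(n)}$ inequalities. Equivalently, a successful family needs about $\frac12n\log_2n$ bits to name one of its members, even when the constraint is known.

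Theorem 4 concerns tree size only. Computing the right-hand sides in (8) means solving knapsack problems, so it does not give a fast algorithm.

Several questions remain. We expect that the factor $\ln^2M$ in Theorem 3 can be removed, since it arises from the number of monomials in Property 4. We have not treated branching on general disjunctions. Finally, counting alone says nothing about larger families, such as covers lifted both up and down in all $n!$ orders.
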